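\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\EE{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\OO{\mathrm{O}}
\def\oo{\mathrm{o}}
\def\RNC{R^*_{\mathrm{NC}}}
\def\RKS{R_{\mathrm{KS}}}

\begin{document}

\title{A Short Proof of the Knapsack Bound\\ for Large Distributed Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cluster of caches, each able to serve one request per time-slot, backed by a central server. Moharir and Karamchandani bounded the expected server rate of every uncoded policy from below by means of a fractional knapsack problem. We derive this bound exactly as stated, for i.i.d.\ requests with any popularity distribution, from one elementary inequality for the binomial distribution.

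We also give a short analysis of their Knapsack Storage policy, for Zipf parameter $\beta>1$, equal-sized contents, a fixed cache size, as many requests as caches, and a catalog of proportional size. Their performance guarantee is false for the published replication weights. With other weights, we show that the policy is optimal among uncoded policies up to a constant factor and an additive constant. In the same sense it attains the knapsack bound if $\beta\ge 3/2$. For $1<\beta<3/2$ there are cache sizes at which no uncoded policy does so.
\end{abstract}

\section{Introduction}

Video on Demand services relieve the network backbone by keeping copies of their contents in caches near the users. A cache is limited both in what it can hold and in how many users it can serve. A popular content therefore needs many copies, although one transmission from the central server would satisfy everyone who asks for it.

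Moharir and Karamchandani \cite{MK} expressed this trade-off as a knapsack problem. The value of a content is the probability that it is requested, and its weight is the number of copies it needs. Their central result is the resulting lower bound on the server's rate \cite[Theorem~1]{MK}. Its companion \cite[Theorem~2]{MK} analyzes a policy designed to meet the bound, Knapsack Storage + Match Least Popular (KS+MLP). This paper gives simpler arguments for the bound and for the policy.

\subsection{Contributions}

\begin{enumerate}
\item[(i)] \emph{The Knapsack Bound:} We prove \cite[Theorem~1]{MK} in full (Theorem~\ref{thm:converse}). The original argument rounds a placement to an integer knapsack solution by discarding under-replicated bits, and then relaxes the integer program. The rounding is justified there only up to order, and the later version \cite[Proposition~1]{RMK} is stated with an unspecified constant factor. We observe that no rounding is needed. The conditional probabilities that bits have enough copies already form a feasible fractional solution.

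\item[(ii)] \emph{The Policy:} In the Zipf setting of Assumption~\ref{ass:zipf}, we analyze KS+MLP with one binomial variable per content (Theorem~\ref{thm:policy}). This replaces the separate concentration lemma, the four popularity classes and the negative association argument of \cite{MK}.

\item[(iii)] \emph{A Correction:} Theorem~2 of \cite{MK} cannot be proved as printed, because it is false (Proposition~\ref{prop:limits}). Under Assumption~\ref{ass:zipf}, one change of weights restores its bound on the expected rate (Corollary~\ref{cor:printed}). Another makes the policy order-optimal among uncoded policies, up to an additive constant (Theorem~\ref{thm:optimal}).
\end{enumerate}

\section{Setting}

We use the model of \cite{MK}, with a central server, $m$ caches and $n$ contents.

\subsection{Storage Model}
Content $i$ consists of $b_i$ bits. The server holds every content, and each cache holds at most $k$ bits, chosen before the requests arrive. Except in Remark~\ref{rem:coded}, policies are \emph{uncoded}: they may split contents, but they store and transmit plain bits.

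\subsection{Request Model}
A time-slot brings $\tilde m$ independent requests, each for Content $i$ with probability $p_i>0$. (Contents with $p_i=0$ play no role.) The number $D_i$ of requests for Content $i$ is binomial, and we write
\[
\lambda_i=\tilde m p_i,\qquad v_i=\PP(D_i\ge1)=1-(1-p_i)^{\tilde m}.
\]
The following assumption is not used in Theorem~\ref{thm:converse}.

\begin{assumption}\label{ass:zipf}
We have $p_i=p_1i^{-\beta}$ for a fixed $\beta>1$, $\tilde m=m$, $n=\Theta(m)$, and $m\to\infty$. All contents have the same size, which we take as the unit of storage and of rate. In this unit, $k$ is a fixed positive integer.
\end{assumption}

Implied constants may depend on $\beta$, $k$ and the bounds on $n/m$. Logarithms are natural.

\subsection{Service Model}
Requests are matched to caches, with at most one request per cache and at most one cache per request. A matched request receives the bits of its content that its cache holds. Each bit that some request still lacks is transmitted once by the server.

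\subsection{Goal}
The rate $R$ is the amount transmitted by the server in a time-slot. The aim is to minimize $\EE[R]$, and $\EE[\RNC]$ denotes the minimum over uncoded policies.

\section{Preliminaries}

The fractional knapsack problem is to maximize $\sum_i x_iv_i$ over $x_i\in[0,1]$, subject to $\sum_i x_iw_i\le W$. Taking items in decreasing order of $v_i/w_i$ gives an optimal solution with at most one fractional coordinate \cite{Dantzig}. We always use such a solution.

For the policy we need two standard estimates for a binomial variable $Y$ with $\EE[Y]\le\nu$ \cite{MU}:
\begin{align}
\PP(Y\ge(1+\delta)\nu)&\le e^{-\delta^2\nu/3}, &&0<\delta\le1,\label{eq:chernoff}\\
\PP(Y\ge s)&\le (e\nu/s)^s, &&s=1,2,\dots\label{eq:union}
\end{align}
Under Assumption~\ref{ass:zipf}, $p_1=\Theta(1)$. For fixed $s\ge1$, comparison with an integral and the binomial formula give, respectively,
\begin{align}
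\textstyle\sum_{i>j}\lambda_i^s&=\OO(j\lambda_j^s),\label{eq:tail}\\
\PP(D_i=s)&=\Theta(\lambda_i^s)\quad\text{if }\lambda_i\le1.\label{eq:point}
\end{align}

\section{Main Results and Discussion}

The proofs of the results below are in Section~\ref{sec:proofs}.

\subsection{Converse without Coding}

\begin{theorem}[{\cite[Theorem~1]{MK}}]\label{thm:converse}
For all $m,\tilde m,n,k$, all sizes $b_i$ and all popularities $p_i$,
\[
\EE[\RNC]\ \ge\ L:=\sum_{i=1}^n b_iv_i-\OO^*,
\]
where
\begin{align*}
\OO^*=\max\ &\sum_{i=1}^n\sum_{u=1}^{b_i}x_{i,u}v_i\\
\text{s.t. }&\sum_{i=1}^n\sum_{u=1}^{b_i}x_{i,u}\max\{\lambda_i,1\}\le mk,\\
&0\le x_{i,u}\le1\quad\forall i,u.
\end{align*}
\end{theorem}

\begin{remark}
In \cite{MK}, $x_{i,u}$ indicates whether a bit is cached. In our proof it is the probability that the bit has at least as many copies as requests, given that it is requested. Achieving probability $x$ takes at least $x\max\{\lambda_i,1\}$ copies, and this is the knapsack constraint.
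\end{remark}

\subsection{The KS+MLP Policy}

We describe the policy of \cite{MK} for general integer weights $w_i\in[1,m]$, under Assumption~\ref{ass:zipf}.

\subsubsection{Knapsack Storage}
Solve the fractional knapsack problem with values $v_i$, weights $w_i$ and capacity $mk$, and let $\mathcal R=\{i:x_i=1\}$. List $w_i$ copies of each $i\in\mathcal R$ by increasing index, and deal the list to the caches cyclically. Each cache receives at most $k$ copies, and any $m$ consecutive copies go to distinct caches.

\subsubsection{Match Least Popular}
Process the contents in the order $n,n-1,\dots,1$. If at least $D_i$ idle caches hold Content $i$, match its requests to $D_i$ of them. Otherwise the server transmits it. The caches are picked at random in \cite{MK}; our analysis allows any choice.

Let $\RKS$ be the resulting rate. Let $U$ be the number of distinct requested contents outside $\mathcal R$, and let
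\[
\mu=\EE[U]=\sum_{i\notin\mathcal R}\bigl(1-(1-p_i)^m\bigr).
\]

\begin{definition}
The weights are \emph{admissible} if $w_1=m$, $w_i\ge(1+p_1/2)\lambda_i$ for $i\ge2$, and $w_2+\dots+w_h\le m$ for some $h=h(m)$ with $\lambda_h=\oo(1)$.
\end{definition}

\begin{theorem}\label{thm:policy}
Under Assumption~\ref{ass:zipf}, for admissible weights and large $m$,
\[
\PP(\RKS\ne U)\le\Delta\quad\text{and}\quad \EE[\RKS]\le\mu+\Delta,
\]
where
\[
\Delta=\sum_{i=2}^n\min\bigl\{e^{-p_1^2w_i/60},\ (ek\lambda_i)^{w_i+1}\bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:printed}
Under Assumption~\ref{ass:zipf} and for large $m$, the weights $\hat w_1=m$ and
\[
\hat w_i=\bigl\lceil(1+p_1/2)\lambda_i+60p_1^{-2}(\log n)^2\bigr\rceil,\qquad i\ge2,
\]
are admissible and give $\Delta\le ne^{-(\log n)^2}$.
\end{corollary}

Theorem~2 of \cite{MK} asserts that $\EE[\RKS]\le\mu+\OO(n^2e^{-(\log n)^2})$, and Corollary~\ref{cor:printed} proves this for the weights $\hat w$. It also asserts that $\RKS\le\mu$ with probability $1-\OO(ne^{-(\log n)^2})$. We obtain this second statement only with $U$ in place of its mean. For the published weights, both assertions fail.

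\begin{proposition}\label{prop:limits}
Let Assumption~\ref{ass:zipf} hold.
\begin{enumerate}
\item[(a)] With the weights of \cite[Definition~1]{MK},
\[
\EE[\RKS]=\Omega\bigl(m^{1/\beta}(\log m)^{2/\beta-4}\bigr)
\]
for every $k$, although $\mu=0$ if $k\ge n/m+2$.
\item[(b)] If $n=3m$ and $k=5$, then $L=0$ and $\EE[\RNC]=\Omega(m^{3-2\beta})$.
\end{enumerate}
\end{proposition}

Since $\RKS\le m$, either assertion would give $\EE[\RKS]=\oo(1)$ when $\mu=0$, contrary to (a). The cause is that a content with one copy can be requested twice. By (b), for $\beta<3/2$ no choice of weights meets the knapsack bound at all cache sizes. Nevertheless, the order-optimality claimed in \cite{MK} can be recovered.

\begin{theorem}\label{thm:optimal}
Under Assumption~\ref{ass:zipf}, there are admissible weights, depending on $m,n,k,\beta$, such that:
\begin{enumerate}
\item[(a)] $\EE[\RKS]=\OO(1+\EE[\RNC])$;
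\item[(b)] $\EE[\RKS]=\OO(1+L)$ if $\beta\ge3/2$ or $n-mk=\Omega(m)$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{lemma}\label{lem:binomial}
If $D$ is binomial with mean $\lambda>0$ and $r\ge0$ is an integer, then
\[
\max\{\lambda,1\}\,\PP(D\le r\mid D\ge1)\le r.
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $1\le r<\lambda$ and that the success probability $p$ is less than $1$, as the other cases are immediate. Let $\pi_j=\PP(D=j)$ and $\ell=\lfloor\lambda\rfloor$. For $j\le\ell$,
\[
\frac{\pi_{j+1}}{\pi_j}=\frac{\lambda-jp}{(j+1)(1-p)}\ge\frac{\lambda}{j+1}.
\]
Hence $\pi_1\le\dots\le\pi_\ell$. Also $\pi_{\ell+1}\ge(\lambda-\ell)\pi_\ell$, because $\lambda-(\ell+1)(\lambda-\ell)=\ell(\ell+1-\lambda)\ge0$. Therefore
\[
\frac{\lambda}{r}\sum_{j=1}^r\pi_j\le\frac{\lambda}{\ell}\sum_{j=1}^\ell\pi_j
\le\sum_{j=1}^\ell\pi_j+(\lambda-\ell)\pi_\ell\le\PP(D\ge1).
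\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
Fix a placement, conditioning on it if it is random. Let bit $u$ of Content $i$ be on $r_{i,u}$ caches, so that $\sum_{i,u}r_{i,u}\le mk$. By Lemma~\ref{lem:binomial},
\[
x_{i,u}=\PP(D_i\le r_{i,u}\mid D_i\ge1)
\]
is feasible for the knapsack problem. The server must transmit the bit whenever $D_i>r_{i,u}$, so
\begin{equation}\label{eq:basic}
\EE[R]\ge\sum_{i,u}\PP(D_i>r_{i,u})=\sum_{i,u}(1-x_{i,u})v_i\ge L.
\end{equation}
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:policy} and Corollary \ref{cor:printed}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:policy}]
For $i\in\mathcal R$, let $N_i$ be the set of contents $j>i$ that share a cache with Content $i$, and let
\[
Y_i=D_i+\sum_{j\in N_i}D_j.
\]
This counts the requests that fall in a fixed set, so it is binomial. When Content $i$ is processed, every busy cache that holds it is serving a content of $N_i$. Thus the server transmits Content $i$ only if $Y_i>w_i$. For $i=1$ this is impossible, as $w_1=m$.

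Let $i\ge2$. The stored copies of Contents $2,\dots,h$ are consecutive and number at most $m$, so no two of them share a cache. Hence every $j\in N_i$ exceeds both $i$ and $h$. Since $|N_i|\le(k-1)w_i$,
\[
\EE[Y_i]\le\lambda_i+(k-1)w_i\min\{\lambda_i,\lambda_h\}.
\]
By admissibility, this is at most $w_i/(1+p_1/4)$ for large $m$, so \eqref{eq:chernoff} gives $\PP(Y_i>w_i)\le e^{-p_1^2w_i/60}$. It is also at most $kw_i\lambda_i$, so \eqref{eq:union} gives $\PP(Y_i>w_i)\le(ek\lambda_i)^{w_i+1}$.

The number of stored contents that the server transmits is $\RKS-U$. We have shown that its mean is at most $\Delta$, and both claims follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:printed}]
If $w_i\le(1+p_1/2)\lambda_i+\OO(\log^2m)$ for $2\le i\le h$, and $h\log^2m=\oo(m)$, then
\begin{equation}\label{eq:budget}
\sum_{i=2}^h w_i\le\Bigl(1+\frac{p_1}{2}\Bigr)(1-p_1)m+\oo(m)\le m.
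\end{equation}
So $\hat w$ is admissible, with $h=\lceil m^\alpha\rceil$ for any $\alpha\in(1/\beta,1)$. Each term of $\Delta$ is at most $e^{-(\log n)^2}$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:limits}}

\begin{IEEEproof}
(a) The published weights have $w_1=m$, and $w_i=1$ for $i>n_2$, where $n_2=(m\log^2m)^{1/\beta}/p_1$. Every other weight is $\lceil(1+p_1/2)\lambda_i\rceil$ or $\lceil4p_1\log^2n\rceil$. By \eqref{eq:budget} with $h=\lfloor n_2\rfloor$, their total is at most $2m+n$. Hence $\mu=0$ if $k\ge n/m+2$.

For $n_2<i\le2n_2$, Content $i$ has at most one copy and $\lambda_i=\Theta(\log^{-2}m)$. By \eqref{eq:basic} and \eqref{eq:point} with $s=2$, these contents contribute $\Omega(n_2\log^{-4}m)$ to the expected rate.

(b) We have $\sum_i\max\{\lambda_i,1\}\le m+n\le mk$, so $L=0$. Of the $3m$ units of data in the catalog, at most $5m/2$ can be stored more than once. By \eqref{eq:basic} and \eqref{eq:point}, $\EE[\RNC]\ge\frac m2\PP(D_n\ge2)=\Omega(m^{3-2\beta})$.
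\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:optimal}}

The idea is to give up the most popular contents, at a cost of at most one transmission each, and to spend the memory they occupied on spare copies of the others.

Let $\gamma=\min\{1,\,1-(2-\beta)(\beta-1)\}$. Since $2-\beta<1/\beta$, we have $\gamma>1/\beta$. Fix $\alpha\in(1/\beta,\gamma)$ and put $h=\lceil m^\alpha\rceil$. As $\lambda_h=\OO(m^{1-\alpha\beta})$, we can fix an integer $q\ge1$ with $n\lambda_h^{q+1}=\oo(1)$. Every positive integer $A=\OO(1+m^{2-\beta})$ satisfies
\begin{equation}\label{eq:A}
A=\oo(h),\qquad\lambda_A\to\infty,\qquad A\lambda_A=\Omega(m^\gamma).
\end{equation}

\begin{lemma}\label{lem:pad}
Let $A=\OO(1+m^{2-\beta})$ be a positive integer. Let $r_1,\dots,r_n\ge0$, with $r_i$ an integer for $i>h$, satisfy
\[
\sum_{i=1}^n r_i\le mk\quad\text{and}\quad\sum_{i=1}^A r_i\ge B:=A\lambda_A/4.
\]
Then there are admissible weights and an integer $t=\Theta(B)$, with $h\le t\le n$, such that
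\[
\EE[\RKS]=\OO\Bigl(A+\sum_{i>t}\PP(D_i>r_i)\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $C$ be a large integer constant and $t=\lfloor B/C\rfloor$. By \eqref{eq:A} and $B\le m$, we have $CA\le h\le t\le n$ for large $m$. The weights
\[
w_i=\begin{cases}
\hat w_i,& i\le h,\\
q,& h<i\le t,\\
\min\{q,\max\{r_i,1\}\},& i>t
\end{cases}
\]
are admissible by \eqref{eq:budget}. By \eqref{eq:tail} and \eqref{eq:A}, if $C$ is large enough,
\[
\sum_{CA<i\le t}w_i\le\OO(C^{1-\beta}B)+\OO(h\log^2m)+\frac{qB}{C}\le B.
\]
So the contents $CA<i\le t$, together with all $i>t$ that have $r_i\ge1$, weigh at most $B+\sum_{i>t}r_i\le mk$. The fractional knapsack optimum is at least the value of this set, and dropping its fractional item loses at most $1$. Hence
\[
\mu\le1+CA+\sum_{i>t:\,r_i=0}\PP(D_i>0).
\]
The terms of $\Delta$ with $i\le h$ or $w_i=q$ add up to $\oo(1)$. Every other term has $i>t$ and $r_i\le w_i<q$, so it is $\OO(\lambda_i^{r_i+1})=\OO(\PP(D_i>r_i))$ by \eqref{eq:point}. Now apply Theorem~\ref{thm:policy}.
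\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:optimal}]
Apply Lemma~\ref{lem:pad} with $A=1$ and $r=(m,0,\dots,0)$. Then $t=\Theta(m)$, and $v_i\le\lambda_i$ and \eqref{eq:tail} give
\begin{equation}\label{eq:apriori}
L\le\EE[\RNC]=\OO(1+m^{2-\beta}).
\end{equation}

(a) Let $y_{i,s}$ be the fraction of Content $i$ held by exactly $s$ caches. By \eqref{eq:basic}, $\EE[\RNC]$ is at least the minimum of $\sum_{i,s}y_{i,s}\PP(D_i>s)$ over $y\ge0$ with $\sum_sy_{i,s}=1$ for each $i$ and $\sum_{i,s}sy_{i,s}\le mk$. An optimal vertex has at most $n+1$ nonzero coordinates, so it splits at most one content. Giving that content no copies, we obtain integers $r_i\ge0$ with $\sum_ir_i\le mk$ and
\[
\Phi:=\sum_i\PP(D_i>r_i)\le\EE[\RNC]+1.
\]
Let $A=\lceil4\Phi+4\rceil$. By \eqref{eq:apriori} and \eqref{eq:A}, $v_i\ge1/2$ for $i\le A$. Lemma~\ref{lem:binomial} gives
\[
\sum_{i\le A}r_i\ge\lambda_A\sum_{i\le A}\PP(1\le D_i\le r_i)\ge\lambda_A\Bigl(\frac A2-\Phi\Bigr)\ge\frac{A\lambda_A}{4}.
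\]
Lemma~\ref{lem:pad} now yields $\EE[\RKS]=\OO(1+\Phi)$.

(b) By (a), it suffices to show that $\EE[\RNC]=\OO(1+L)$. With equal sizes, $L$ is the minimum of $\sum_i(1-x_i)v_i$ over $x\in[0,1]^n$ with $\sum_ix_i\max\{\lambda_i,1\}\le mk$. If $n-mk=\Omega(m)$, then $L\ge(n-mk)v_n=\Omega(m^{2-\beta})$, and \eqref{eq:apriori} suffices.

If $\beta\ge3/2$, take the optimal $x$ and put $r_i=\lfloor x_i\rfloor\max\{\lambda_i,1\}$ and $A=\lceil4L+4\rceil$. Then $\sum_{i:r_i=0}v_i\le L+1\le A/4$. Again $v_i\ge1/2$ for $i\le A$, so at least half of these indices have $r_i\ge\lambda_A$. For $i>h$ we have $r_i\in\{0,1\}$. By Lemma~\ref{lem:pad}, \eqref{eq:union} and \eqref{eq:tail},
\[
\EE[\RNC]=\OO\Bigl(A+\sum_{i>t}\lambda_i^2\Bigr)=\OO(A+t\lambda_t^2).
\]
Finally, $t=\Theta(A\lambda_A)$ and $\lambda_t=\lambda_A(A/t)^\beta$, so $t\lambda_t^2=\Theta(A\lambda_A^{3-2\beta})=\OO(A)$.
\end{IEEEproof}

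\begin{remark}\label{rem:coded}
The bound $(n-mk)v_n$ used above also holds for coded policies with error-free delivery. This is a case of the single-cache converse of Wang, Lim and Gastpar \cite[Theorem~6]{WLG}, and the usual chain-rule argument is short. Let the contents $W_i$ be independent and uniform, let $Z$ be the data in all the caches, and put $g_i=H(W_i\mid Z,W_1,\dots,W_{i-1})$. Then $\sum_ig_i\ge n-mk$. Serving a set $S$ of contents takes rate at least $H(W_S\mid Z)\ge\sum_{i\in S}g_i$. Hence $\EE[R]\ge\sum_iv_ig_i\ge(n-mk)v_n$. Under Assumption~\ref{ass:zipf}, this recovers \cite[Theorem~3]{MK}.
\end{remark}

\section{Related Work}

The model, the statement of Theorem~\ref{thm:converse} and the KS+MLP policy are due to Moharir and Karamchandani \cite{MK}. So are two observations that we use: a bit with $r$ copies serves at most $r$ requests, and cyclic placement keeps Contents $2,\dots,h$ on separate caches. Reddy, Moharir and Karamchandani extend the model to resource pooling \cite{RMK} and to unequal caches \cite{RMKhet}. Both papers give unpopular contents a constant weight larger than one beyond a polynomial threshold, and our parameters $h$ and $q$ follow that choice. Hachem et al.\ \cite{HKMD} adapt the analysis of \cite{MK} to clusters of caches and compare replication with coded caching \cite{MN}. The linear program in the proof of Theorem~\ref{thm:optimal}(a) is the standard relaxation of the multiple-choice knapsack problem \cite{SZ}.

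\section{Conclusions}

The knapsack bound follows from one binomial inequality once its variables are read as conditional probabilities. Under Assumption~\ref{ass:zipf}, KS+MLP can be analyzed by counting the requests for a content together with those that compete for its caches. The published weights give rare contents too few copies. With suitable weights, the policy is optimal among uncoded policies up to a constant factor and an additive constant.

\end{document}
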